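# TODD'S LOW-COMPLEXITY ALGORITHM IS POLYNOMIAL FOR ARBITRARILY LARGE FIXED THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd's algorithm for linear programming takes an affine-scaling step when a measure of centrality is below a threshold $\Delta$, and a centering step otherwise. We show that it needs only polynomially many iterations for every fixed step length $\gamma\le 1/4$ and every fixed $\Delta\ge\gamma$, although for $\Delta\ge1$ it need not follow the central path. We also find the worst-case number of iterations per bit as the precision $t$ tends to infinity, for starting points with components at least $2^{-t}$ and cost bounded away from its supremum. With $n$ variables this number has order $n^{\max\{1/2,\lfloor\Delta^2/2\rfloor\}}$, provided that no even integer lies in $[\Delta^2,\Delta^2+\gamma^2]$.

**Key Words:** linear programming, interior-point method, affine scaling, measure of centrality.

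## 1 Introduction

Todd's low-complexity algorithm [10] takes steps of a fixed length $\gamma$ in the scaled space. It uses the affine-scaling direction of Dikin [4] when a certain norm is below a threshold $\Delta$, and the constant-cost centering direction otherwise. With $\gamma=.2$ and $\Delta=.3$ it attains precision $t$ in $O(\sqrt n\,t)$ iterations from a suitable start. Todd and Vial [11] identified the norm with the centrality measure of Roos and Vial [8], and deduced that the algorithm follows the central path.

The thresholds considered in [11] are $.3$, $.25$ and $.0625$. We ask how large the threshold may be. The analyses in [10, 11] depend on closeness to the central path, which also supplies a dual feasible solution. Other polynomial variants of primal affine scaling (Barnes, Chopra and Jensen [3], Renegar and Sondjaja [7]) likewise rely on centrality or dual feasibility. A measure greater than one guarantees neither, and points arbitrarily near a nonoptimal face can pass the test. Already for $\Delta=1$, if we minimize one coordinate over a square, the algorithm never centers and never changes the other coordinate. We know of no complexity analysis for such thresholds.

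In this paper we show that, for fixed $\gamma\le1/4$, each fixed threshold $\Delta\ge\gamma$ gives a polynomial algorithm. We also determine the order of the coefficient of $t$, except when $\Delta^2$ is equal to or just below an even integer. For Todd's step length $.2$ the worst-case coefficient has order $\sqrt n$ if $.2\le\Delta<1.4$, order $n$ if $\sqrt2<\Delta<1.98$, order $n^2$ if $2<\Delta<2.44$, and so on. Our upper bound contains an additional term that is polynomial in the input size and independent of $t$.

Several ingredients have earlier sources. Estimates of the affine-scaling direction near faces go back to Tsuchiya [13] and Tseng and Luo [12], and our treatment of steps near a face adapts Tsuchiya's local Karmarkar potential. Separating variables by size is an idea of Vavasis and Ye [15]. The halving of the exponent is modeled on Seidel's proof of the asymptotic upper bound theorem [9]. The lower bound uses a deformed product (Amenta and Ziegler [1]) and boundary behavior of the kind studied by Megiddo and Shub [5]. Our arguments are polyhedral throughout; for semidefinite programs, affine scaling can converge to a nonoptimal point (Muramatsu [6]).

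Section 2 classifies the steps and estimates their effect on two potential functions. Section 3 combines these estimates to prove the upper bound. Section 4 gives the matching examples and notes what remains open.

## 2 Preliminary Results

We consider
$$(\mathrm P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$
with integer data and $A$ an $m\times n$ matrix of rank $m$. We assume that (P) and its dual have strictly feasible solutions. Let $z^*$ be the optimal value, and let $z_0$ be a rational number strictly between $z^*$ and the supremum of the cost. Let $L\ge n$ be the bit size of $(A,b,c,z_0)$. All iterates will lie in the polytope $\mathcal K$ of feasible points of cost at most $z_0$. *Precision $t$* means $c^Tx-z^*\le2^{-t}$.

For strictly feasible $x$, put $z=c^Tx$ and $X=\operatorname{diag}(x)$. Let $P$ be the orthogonal projection onto the null space of $AX$, let $e$ be the vector of ones, and define
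$$\sigma=\|PXc\|,\quad h=PXc/\sigma,\quad a=e^Th,\quad d=Pe-ah,\quad \delta=\|d\|,\quad w=e-d.$$
The vector $d$ is the $\bar d_\alpha$ of [11]. The algorithm, which we analyze in exact arithmetic, is
$$x^+=\begin{cases}X(e-\gamma h)&\text{if }\delta<\Delta\quad\text{(affine-scaling step)},\\ X(e+\theta d),\ \ \theta=\gamma/\delta,&\text{if }\delta\ge\Delta\quad\text{(centering step)}.\end{cases}$$
We fix $0<\gamma\le1/4$ and $\Delta\ge\gamma$, allow constants in $O(\cdot)$ to depend on them, and set
$$k=\lfloor\Delta^2+\gamma^2\rfloor,\qquad p=\lfloor k/2\rfloor.$$

Since $d$ is the projection of $e$ onto $\{g:AXg=0,\ h^Tg=0\}$, we have $\delta\le\sqrt n$, $d^Tw=0$ and $e^Tw\le n$. If $x'$ is feasible with cost $z'$ and $\xi=X^{-1}x'$, then
$$h^T(\xi-e)=(z'-z)/\sigma,\qquad w^T(\xi-e)=a(z'-z)/\sigma.\tag1$$

For a basis $B$, feasible or not, let $x^B$ be the basic solution and $s^B$ the vector of reduced costs. Let $V$ be the set of all the values $c^Tx^B$, and let $\rho$ be the distance from $z$ to $V$. By Cramer's rule there is a number $\chi=2^{O(L)}$, $\chi\ge2n$, such that the following have absolute values in $[1/\chi,\chi]$:

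- the nonzero entries of every $x^B$, $s^B$ and $A_B^{-1}A$;
- the nonzero entries of the vertices of $\mathcal K$;
- the differences of distinct elements of $V\cup\{z_0\}$.

Our first result shows that only components of certain sizes influence the search directions.

**Proposition 1** *For each strictly feasible $x$ there is a basis $B$ such that, with $s=s^B$ and $v=c^Tx^B$,*
$$|x_js_j|\le\sqrt n\,\sigma,\qquad |a-(z-v)/\sigma|\le\chi^{O(1)}\sigma,\tag2$$
$$|(e-Pe)_j|\le\chi^{O(1)}x_j,\qquad |h_j|\le\chi^{O(1)}\min\{x_j/\sigma,\ \sigma/x_j\}.\tag3$$

**Proof:** For any $f$, the vector $(AX^2A^T)^{-1}AX^2f$ is a convex combination of the vectors $A_B^{-T}f_B$ over all bases (Dikin; see [14]). Hence the entries of $A^T(AX^2A^T)^{-1}AX^2$ are bounded by $\chi$. By symmetry, the $(i,j)$ entries of $Q=I-P$ and of $P$ are at most $\chi\min\{x_i/x_j,x_j/x_i\}$ in absolute value.

Choose $B$ to maximize $|\det A_BX_B|$. The entries of $X_B^{-1}A_B^{-1}AX$ then lie in $[-1,1]$. Multiplying this matrix by $e$ gives $|x_i^B|\le nx_i$. Its $j$th column, for $j\notin B$, gives a vector of norm at most $\sqrt n$ in the null space of $AX$ whose inner product with $Xc$ is $x_js_j$. This proves the first part of (2). It also follows that $x_i\ge1/(n\chi)$ when $x_i^B\ne0$, and that $x_i\le\chi\sqrt n\,\sigma$ when $s_i\ne0$.

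Now (3) follows by applying the bounds on the entries of $Q$ and $P$ to $Qe=QX^{-1}x^B$ and $\sigma h=PXs$. Finally, $a\sigma=x^Ts-(Qe)^TXs$. Here $x^Ts=z-v$, and the last term is at most $\chi^{O(1)}\sigma^2$ in absolute value. □

Let $t\ge2$, and put
$$\Lambda=(\chi t)^C,\qquad H=\ln\Lambda,$$
where $C$ is a large constant. We write $\varepsilon$ for any bound of the form $\chi^{O(1)}/\Lambda$ with exponent independent of $C$, and use $\approx$ for equality up to such an error. Until section 4 we consider only the first $\sqrt\Lambda$ iterations, so that errors of size $\varepsilon$ have a sum below $1/2$. We shall see that this many iterations suffice.

At each iterate define
$$N=\{j:x_j<\Lambda^{-2}\},\quad W=\{j:\rho/\Lambda\le x_j\le\Lambda\rho\},\quad I=W\cup\{j:x_j\ge\Lambda^{-3}\}.$$
If $\sigma\le1/\Lambda$, then (2) shows that $v$ is the element of $V$ nearest to $z$, and that
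$$\hat a:=(z-v)/\sigma\approx a,\qquad \rho=|\hat a|\sigma\le2\sqrt n\,\sigma.$$
By (3), we then have $\hat ah_j\approx0$ for $j\notin W$. If instead $\sigma>1/\Lambda$, then (3) gives $ah_j\approx0$ for $j\in N$. Since $w=e-Pe+ah$, in both cases
$$w_j\approx0\quad\text{and}\quad d_j\approx1\qquad(j\in N\setminus W).\tag4$$
In particular, (4) holds for all $j\notin I$.

Call an affine-scaling step *deep* if $\sigma\le\Lambda^{-6}$, and *shallow* otherwise.

**Proposition 2** *There are $O((nH)^{k+1})$ shallow steps.*

**Proof:** Fix $\eta>0$ with $\Delta^2\le(1-\eta)^2(\Delta^2+\gamma^2)$. At an affine-scaling step, the set $J=\{j:w_j<\eta\}$ has at most $k$ elements. Assign to each shallow step a type, consisting of $J$, the information whether $a\ge0$, the integer $\lfloor\ln\sigma\rfloor$, and the integers $\lfloor\ln\max\{x_j,\Lambda^{-7}\}\rfloor$ for $j\in J$. There are $O(n^kH^{k+1})$ types.

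Let the first and last steps of one type be taken at $x$ and $x'$, labeled so that $a(z'-z)\le0$. Put $\xi=X^{-1}x'$. By (1), $w^T\xi\le n$.

For $j\in J$, either $\xi_j\le3$ or $x_j'\le3\Lambda^{-7}$. In the first case $|w_j|\xi_j$ and $|h_j|\xi_j$ are $O(1)$, and in the second they are $\approx0$ by (3). Hence $\eta\sum_{j\notin J}\xi_j\le n+O(1)$, and (1) yields $|z'-z|=O(n\sigma)$. Each step of this type lowers the cost by at least $\gamma\sigma/3$, so there are $O(n)$ of them. □

A deep step replaces $z-v$ by $z-v-\gamma\sigma$. We call it *descending* if $\hat a>\gamma$, *crossing* if $0\le\hat a\le\gamma$, and *ascending* if $\hat a<0$. At a deep step, $W\subseteq N$, and $h_j\approx0$ whenever $x_j\ge\Lambda\sigma$. With $f=e-\hat ah$, we have
$$f_j\approx1\ \ (j\notin W),\qquad f_j\approx d_j\ \ (j\in N),\qquad \sum_{j\in W}f_j\approx\|f_W\|^2.\tag5$$
The last relation holds because $\sum_jf_j(1-f_j)=\hat a(a-\hat a)\approx0$. Also $\|f_N\|\le\Delta+1$, since $\delta<\Delta$.

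The next result explains the exponent $p$.

**Proposition 3** *At a crossing step $|N|\le k$. Crossing steps occur for at most $2n^p$ values $v$, and do not occur if $p=0$.*

**Proof:** By (5),
$$\Delta^2>\|d_N\|^2\approx\|f_N\|^2\approx|N|-\hat a^2\ge|N|-\gamma^2.$$
Thus $|N|\le k$ when $C$ is large. By (2), the support of $s$ lies in $N$. By Carathéodory's theorem, some vertex $\hat x$ of $\mathcal K$ satisfies $\hat x\le(n+1)x$, and hence vanishes on $N$.

Every feasible $x'$ has cost $v+s^Tx'$. Therefore $v$ is the minimum cost on the face where $x'_j=0$ for all $j$ with $s_j<0$. It is also the maximum cost on the face where $x'_j=0$ for all $j$ with $s_j>0$. Both extrema are attained at $\hat x$. Neither index set is empty, because $z^*<z^+\le v\le z_0$. One of them has at most $p$ elements, and that set, together with the choice of minimum or maximum, determines $v$. □

Our first potential is a barrier function restricted to two ranges of sizes:
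$$\Pi(x)=\sum_j\int_{\Omega\cap[x_j,\infty)}\frac{d\xi}{\xi},\qquad \Omega=\Big[\tfrac14\Lambda^{-3},\Lambda\Big]\cup\Big[\frac{\rho}{4\Lambda},4\Lambda\rho\Big].$$
Clearly $0\le\Pi\le O(nH)$. At a centering step put $u=\|d_I\|^2$. We call a centering step *regular* if $\|d_I\|<\gamma$, and a descending step *regular* if $\|f_W\|<\gamma$. Other steps of these two kinds are *irregular*.

**Proposition 4**

*a) A centering step gives $\Pi^+\le\Pi-\theta u/3+\varepsilon$.*

*b) A descending step gives $\Pi^+\le\Pi+\varepsilon$.*

*c) An irregular step decreases $\Pi$ by at least a positive constant times $1/\sqrt n$.*

*d) An ascending step gives $\Pi^+\le\Pi+O(\ln r)+\varepsilon$, where $r=\rho^+/\rho$.*

**Proof:** We use the inequality $\ln(1+y)\ge y-\frac23y^2$ for $y\ge-1/4$.

In a centering step $\rho$ is unchanged. Components outside $I$ increase by (4), so their terms do not. For $j\in I$ the term changes by $-\ln(1+\theta d_j)$. From $d^Tw=0$ and (4) we get $\sum_{j\in I}d_j\approx u$. Since $\theta\le1$, this proves (a), and also (c) for centering steps.

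In a descending or ascending step, the two intervals of $\Omega$ are disjoint, and the contribution of the first changes by at most $\varepsilon$. The second contributes $\sum_jg(x_j/\rho)$, where $g$ is nonincreasing, equals a constant minus the logarithm on $[1/(4\Lambda),4\Lambda]$, and is constant on either side of that interval. We have $r=1-\gamma/\hat a$ and
$$\frac{x_j^+}{\rho^+}=\frac{x_j}{\rho}\,\frac{1-\gamma h_j}{r}=\frac{x_j}{\rho}(1+\kappa f_j),\qquad\kappa=\frac{\gamma}{\hat a-\gamma}.\tag6$$

Suppose the step is descending. Then $\kappa>0$, and the terms with $j\notin W$ do not increase. If $\hat a\ge2\gamma$, then $\gamma/(2\sqrt n)\le\kappa\le1$ and the factors $1+\kappa f_j$ lie in $[3/4,5/2]$. By (5), the terms in $W$ decrease in total by at least $\kappa\|f_W\|^2/3-\varepsilon$. If $\hat a<2\gamma$, then all $f_j\ge1/2$ and $\kappa>1$. Also $W\ne\emptyset$, since $\|\hat ah\|>\gamma$. The sum then decreases by at least $\ln(3/2)$. This proves (b) and completes (c).

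Suppose the step is ascending, so that $|\kappa|=1-1/r\le\ln r$. Terms outside $N$ vanish before and after the step.

If $|\hat a|\ge\gamma$, the factors $1+\kappa f_j$ lie in $[3/8,5/4]$. By (5) and the inequality $\ln(1+y)\ge y-2y^2$ for $y\ge-5/8$, the terms in $W$ increase in total by at most $2|\kappa|\|f_W\|^2+\varepsilon$. Since $\|f_N\|\le\Delta+1$, the set $N\setminus W$ has $O(1)$ elements, and each of their terms increases by at most $\ln r+\varepsilon$.

If $|\hat a|<\gamma$, then all $f_j\ge3/4$, so $|N|=O(1)$. Each term increases by at most $\ln(4r/3)\le2\ln r$. This proves (d). □

Our second potential measures how much too small a component is. Let $\beta_j=z-z^*$ if $x_j$ vanishes on the whole optimal face, and let $\beta_j=1$ otherwise. Put
$$\Phi(x)=\max\Big\{\sqrt\Lambda,\ \max_j\beta_j/x_j\Big\}.$$
The $\beta_j$ never increase, so every step gives $\Phi^+\le\frac43\Phi$.

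**Proposition 5** *A regular centering step gives $\ln\Phi^+\le\ln\Phi-\theta/2$, and increases no $\ln x_j$ by more than $2\theta$. A regular descending step increases neither $\ln\Phi$ nor any $\ln x_j$ by more than $\varepsilon$.*

**Proof:** Write $x$ as a convex combination of vertices of $\mathcal K$. The nonoptimal ones have total weight at most $\chi(z-z^*)$, so
$$x_j\le\chi^{O(1)}\beta_j.\tag7$$
Average at most $n$ optimal vertices to get a point in the relative interior of the optimal face. Average at most $n$ vertices of cost $z_0$ to get a positive point. The segment joining these two points contains a point $\bar x$ of cost $z$, and each $\bar x_j$ is within a factor $\chi^{O(1)}$ of $\beta_j$.

For a regular centering step let $q=w$ and $S=I$. For a regular descending step let $q=\hat ah$ and $S=W$. In both cases $q_j\ge3/4$ on $S$ and $q_j\approx0$ off $S$, while $q^TX^{-1}\bar x=q^Te\le2n$ by (1). Consequently
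$$\beta_j/x_j\le\chi^{O(1)}+\varepsilon\Phi\le\Phi/4\qquad(j\in S).$$
After the step these ratios are at most $\Phi/3$.

In a regular descending step, components in $W$ decrease, and the others have $h_j\approx0$. This proves the second assertion.

In a regular centering step $\|d_I\|<\delta$, so some $j$ lies outside $I$. We claim that $\beta_j/x_j\ge\Lambda/\chi^{O(1)}$. This is clear if $\beta_j\ge1/(2\chi)$. Otherwise $\beta_j=z-z^*=\rho$, and (7) rules out $x_j>\Lambda\rho$, leaving $x_j<\rho/\Lambda$. Thus $\Phi\ge2\sqrt\Lambda$. Now $\theta\le1/3$, and every component outside $I$ is multiplied by $1+\theta d_j$ with $d_j\approx1$. The first assertion follows. □

We need one more estimate for ascending steps.

**Proposition 6** *Over a sequence of consecutive iterations consisting of centering and ascending steps, no component decreases by a factor of more than $\Lambda^8$.*

**Proof:** Fix $j$. Suppose $x_j\ge\Lambda^{-2}$ at some iterate. At the last such iterate and at its successor, $x_j$ is at least $\Lambda^{-3}$ times its initial value. It therefore suffices to prove the bound $\Lambda^5$ when $j\in N$ throughout.

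In that case a step can decrease $\ln x_j$ by more than $\varepsilon$ only if $x_j$ is within a factor $\Lambda^2$ of $\rho^+$. For centering steps this follows from (4). For ascending steps it follows from (3), because $\gamma\sigma\le\rho^+\le3\sqrt n\,\sigma$. Since $\rho$ never decreases during the sequence, the value of $x_j$ at the last such step is at least $\Lambda^{-4}$ times its value at the first. The last such step, and the steps outside that range, lose only a constant factor. □

## 3 Application to Arbitrary Thresholds

We can now prove our main result.

**Theorem 1** *Fix $0<\gamma\le1/4$ and $\Delta\ge\gamma$, and let $k=\lfloor\Delta^2+\gamma^2\rfloor$ and $p=\lfloor k/2\rfloor$. Let $t\ge2$, and let $x^0$ be feasible with $x^0\ge2^{-t}e$ and $c^Tx^0\le z_0$. Then the algorithm attains precision $t$ in*
$$O\Big((\sqrt n+n^p)\big(t+(nL)^{k+3}\big)\Big)$$
*iterations.*

**Proof:** Consider the iterations, among the first $\sqrt\Lambda$, that are taken before precision $t$ is attained. Put
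$$M=(nH)^{k+1},\qquad R=t+(nH)^{k+3}.$$

An *epoch* is a maximal sequence of deep steps with no shallow step between them; centering steps may intervene. By proposition 2 there are $O(M)$ epochs. Within an epoch $v$ is constant. Its descending steps come first, then at most two crossing steps, and then its ascending steps. An epoch with both descending and ascending steps has a crossing step. Since the cost never increases, epochs with crossing steps have different values $v$, and proposition 3 bounds their number.

Suppose an epoch contains a crossing step or the first affine-scaling step of the whole run. The iterations after its first ascending step, up to and including its last ascending step, form a *climb*. Call an affine-scaling step *exceptional* if it is shallow, crossing, or ascending and outside all climbs.

*Exceptional and irregular steps.* Consider an epoch with ascending steps that contains neither a crossing step nor the first affine-scaling step. Its first step is ascending, and only centering steps separate it from a shallow step. The function
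$$\sigma(x)=\min_y\|X(c-A^Ty)\|$$
is monotone and homogeneous in $x$. Hence proposition 6 gives $\rho\ge\Lambda^{-15}$ after that first step. Each ascending step multiplies $\rho$ by at least $1+\gamma/(2\sqrt n)$, and $\rho$ stays below one. The epoch therefore has $O(\sqrt nH)$ steps, and in all there are $O(M\sqrt nH)$ exceptional steps.

Removing the exceptional steps and the climbs leaves $O(M\sqrt nH)$ stretches of centering and descending steps. By proposition 4, each stretch has $O(n^{3/2}H)$ irregular steps. Thus there are $O(R)$ exceptional or irregular steps outside the climbs.

*Regular centering steps outside climbs.* Initially $\ln\Phi=O(t+H)$. It increases by $O(1)$ in each step just counted, and by at most $\varepsilon$ in a regular descending step. By proposition 6, it increases by at most $8H$ over a climb or any initial part of one. Let $\Theta$ be the sum of $\theta$ over the regular centering steps outside climbs. Proposition 5 gives
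$$\ln\Phi=O(R)\ \text{ at all times},\qquad \Theta=O(R).\tag8$$
Since $\theta\ge\gamma/\sqrt n$, there are $O(\sqrt nR)$ such steps. Moreover $x_j\ge2^{-t}/\Phi$ for all $j$. As $\|h\|=1$, (3) now gives
$$\ln(1/\sigma)=O(R)\quad\text{at all times}.\tag9$$

*Descending steps.* At a descending step $\gamma\sigma<\rho\le1$, and $\rho$ is multiplied by $1-\gamma/\hat a$. So if such a step has scale $\sigma$, then only $O(\sqrt n\ln(1/\sigma))$ descending steps of its epoch precede it.

Call the step *wide* if more than $k$ components are below $\Lambda\sigma$. If it is not wide, then $\hat a\le\sqrt k+1$. By (9), each epoch has $O(R)$ descending steps that are not wide.

In each epoch with a crossing step, mark the last wide descending step, if there is one. In each other epoch except the last, mark the last descending step, if there is one. Between a marked step of scale $\sigma$ and the next crossing or shallow step, some component must grow by a factor of at least $\Lambda^{-6}/\sigma$. When that next step is crossing, this holds because it has $|N|\le k$. When it is shallow, this follows from the monotonicity and homogeneity of $\sigma(x)$.

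These periods are disjoint, and they consist of centering and descending steps outside climbs. An irregular step increases each $\ln x_j$ by at most one. Hence proposition 5 and (8) yield
$$\sum_{\text{marked steps}}\ln(1/\sigma)=O(MH+\Theta+R)=O(R).$$
The descending steps up to the marked ones therefore number $O(\sqrt nR)$. By (9), so do those of the last epoch. The remaining descending steps are not wide and belong to epochs with crossing steps, so they number $O(n^pR)$.

*Climbs.* By (9), a climb starts with $\ln(1/\rho)=O(R)$. Thus $\sum\ln r=O(R)$ over its ascending steps. Proposition 4 then gives $\sum\theta u=O(R)$ over its centering steps.

In an ascending step $|\hat ah_j|=|1-f_j|\le\Delta+2$. Therefore $\ln\Phi$ increases by $O(\min\{1,1/|\hat a|\})=O(\ln r)$. In an irregular centering step, $\ln\Phi$ increases by at most $2\theta\sqrt u\le2\theta u/\gamma$. By proposition 5 and (8), the regular centering steps of the climb have $\sum\theta=O(R)$. The same holds for the irregular ones, since they have $u\ge\gamma^2$. The number of centering steps is $\sum\theta\delta/\gamma$. As $\delta\le\sqrt n$ and $|\hat a|\le2\sqrt n$, every climb has $O(\sqrt nR)$ iterations.

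A climb that follows a crossing step is shorter. At that step at most $k$ components are below $\Lambda^{-2}$. From then until the end of the climb, $\rho\le\Lambda^{-5}$. A component in $[\Lambda^{-3},\Lambda^{-2})$ therefore increases in centering steps by (4), and its logarithm changes by at most $\varepsilon$ in deep steps. So at most $k$ components ever lie below $\Lambda^{-3}$ during the climb.

It follows that $|\hat a|\le\sqrt k+1$ at its ascending steps, and that $\delta\le1+\delta^2\le u+k+2$ at its centering steps. Such a climb has $O(R)$ iterations. There are at most $2n^p$ of these climbs, and at most one other.

Adding the counts gives $O((\sqrt n+n^p)R)$ iterations, with a constant independent of $C$. For large $C$ this is less than $\sqrt\Lambda$, so precision $t$ is attained within this bound. Finally, $H=O(L+\ln t)$, and
$$(n\ln t)^{k+3}\le n^{2(k+3)}+(\ln t)^{2(k+3)}=O((nL)^{k+3}+t).$$
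Hence $R=O(t+(nL)^{k+3})$. □

If $x^0$ is rational and counted as part of the input, we may take $z_0=c^Tx^0$. Precision $t=O(L)$ then suffices to recover an optimal vertex by the usual rounding procedure. Thus the number of iterations is polynomial in the input size for each fixed $\Delta\ge\gamma$.

If $\Delta^2+\gamma^2<2$, then $p=0$ and the coefficient of $t$ is $O(\sqrt n)$. For $\gamma=.2$ this allows every threshold in $[.2,1.4)$, well beyond the range in which the algorithm must follow the central path.

## 4 Convergence Rate

We now show that the coefficient of $t$ in theorem 1 has the right order. The term $\sqrt n$ reflects the familiar rate of affine scaling [2, 4]. Minimize $x_1+\dots+x_{n-1}$ subject to $e^Tx=1$, starting from $e/n$. By symmetry $d=0$ throughout, and each step multiplies the cost by at least $1-\gamma/\sqrt{n-1}$.

To obtain the term $n^p$, we make the iterates follow a long edge path. Suppose the feasible region is bounded and every vertex has exactly $n-m$ zero components. The *corner* at a vertex is the set of feasible points whose nonbasic components are all at most $\zeta$, where $\zeta$ is small and fixed. We call $u_j=1/x_j$ the *charge* of a nonbasic variable.

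**Proposition 7** *Let $\Delta^2>n-m$. Consider a vertex with nonbasic set $Z$ and nonzero reduced costs $s_j$, $j\in Z$, and let $\zeta$ be sufficiently small. Suppose the iterate lies in its corner, $s_i<0$, and $T=u_i/|s_i|$ is sufficiently large. Suppose also that $u_j/|s_j|\ge10T$ for every other $j\in Z$ with $s_j<0$.*

*Then the algorithm proceeds, by affine-scaling steps only, to the corner at the other end of the edge along which $x_i$ increases. It takes at least $\ln(\zeta u_i)/\ln(1+\gamma)$ steps in the first corner. On arrival, the new nonbasic variable has charge at most $2/\zeta$. Moreover, there is a $\tau\in[T/2,2T]$ such that each charge $u_j$, $j\in Z\setminus\{i\}$, has changed by an amount between $\tau s_j/2$ and $2\tau s_j$.*

**Proof:** Put $E=Z\setminus\{i\}$. The cost is not constant on the edge, so a direction that preserves $Ax$ and the cost is determined by its components in $E$. For $\delta>0$ and $g=d/\delta$, this gives $\|Xg\|=O(\max_{j\in E}x_j)$, with constants depending on the problem. Thus $\delta=e^Tg\le\sqrt{|Z|}+O(\zeta)<\Delta$ in the corner. Likewise $\delta<\Delta$ sufficiently near any compact part of the open edge.

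The vector
$$s(x)=c-A^T(AX^2A^T)^{-1}AX^2c$$
is continuous on the polytope and equals the reduced costs at each vertex. With $\lambda=\gamma/\sigma$, an affine-scaling step gives
$$u_j^+-u_j=\lambda s_j(x)/(1-\gamma h_j).$$
For small $\zeta$, this lies between $.7\lambda s_j$ and $1.5\lambda s_j$ for $j\in Z$ while $x$ is in the corner.

Let $\tau$ be the sum of the $\lambda$'s used in the corner. Positivity of $u_i$ gives $\tau\le2T$. Hence the other decreasing charges remain at least $7T|s_j|$. Since $\lambda$ is bounded below, the iterate eventually leaves the corner, and it can do so only by $x_i$ exceeding $\zeta$. Thus $\tau\ge T/2$ for large $T$. The bound on the number of steps follows from $x_i^+\le(1+\gamma)x_i$.

On leaving the corner, $x_E=O(1/T)$. Near the part of the edge between the two corners, $\sigma$ is bounded away from zero. Each step there lowers the cost by at least a fixed amount and changes the charges in $E$ by $O(1)$. So the iterate stays near the edge and reaches the next corner after $O(1)$ steps, with the new nonbasic variable at least $3\zeta/4$. For large $T$, the $O(1)$ changes are absorbed in the stated bounds. □

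**Theorem 2** *Let $0<\gamma\le1/4$, and let $p\ge1$ and $\ell\ge2$ be integers with $2p<\Delta^2$. There are a problem (P) with $n=p(\ell+2)$ and a number $z_0$ with the following property. For every sufficiently large $t$, there is a feasible $x^0\ge2^{-t}e$ with $c^Tx^0\le z_0$ from which the algorithm needs at least $(\ell^p-1)t$ iterations to attain precision $t$.*

**Proof:** Let $\mu_p$ be the fourth power of a large integer, and let $\mu_r=\mu_{r+1}^{4\ell}$. For each *level* $r=1,\dots,p$, take variables $y_r\in\mathbb R^2$ and put $a_{r,i}=(\mu_r^i,\mu_r^{-i})$, allowing fractional $i$. Define the *forward* objective of level $r$ to be $a_{r,\ell-1/4}$, and its *backward* objective to be $a_{r,1/4}$. Let $g_{r,i}$ be the forward objective for odd $i$, and the backward objective for even $i$.

Minimize $g_{1,1}^Ty_1$ subject to
$$a_{r,i}^Ty_r\ge1+\eta\,g_{r+1,i}^Ty_{r+1}\quad(0\le i\le\ell),\qquad (a_{r,0}+a_{r,\ell})^Ty_r\le Y$$
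for all $r$, omitting the term in $\eta$ when $r=p$. For $\eta=0$ and large $Y$, the region is a product of $p$ polygons with $\ell+2$ sides each. For small rational $\eta>0$, it is a simple polytope of the same combinatorial type. Taking the slacks as variables and clearing denominators gives a problem (P) with $n-m=2p$.

We use only vertices at which two consecutive constraints among $0,\dots,\ell$ are tight at each level. A level moving forward is at *station* $j\in\{1,\dots,\ell\}$ if its *back* constraint is $j-1$ and its *front* constraint is $j$. For a level moving backward, these indices are $\ell-j+1$ and $\ell-j$. A level at station $\ell$ is *finished*. Level 1 moves forward, and level $r+1$ moves forward exactly when the front index of level $r$ is odd.

Let $j_r$ be the station of level $r$. We write $\asymp$ for equality up to positive factors bounded above and below in terms of $p$ and $\ell$ only. Define
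$$F_r=\eta^{r-1}\prod_{i\le r}\mu_i^{\ell-j_i-1/4}.$$
We claim that the reduced costs at level $r$ satisfy
$$s_{\rm front}\asymp F_r,\qquad s_{\rm back}\asymp\begin{cases}-F_r/\mu_r&(j_r<\ell),\\ F_r/\sqrt{\mu_r}&(j_r=\ell).\end{cases}\tag{10}$$
Indeed, with $S(\xi)=\mu_r^\xi-\mu_r^{-\xi}$ we have
$$S(1)\,a_{r,\xi}=S(\xi-j+1)\,a_{r,j}-S(\xi-j)\,a_{r,j-1}.$$
Taking $\xi=\ell-1/4$ gives (10) for level 1. Backward motion is symmetric.

The reduced costs of level $r+1$ are the coefficients of $\eta\sum_is_{r,i}\,g_{r+1,i}$ in its two tight normals. The front constraint of level $r$ supplies the objective for the current direction of level $r+1$. The back constraint supplies the opposite objective, with relative weight $O(\mu_r^{-1/2})=O(\mu_{r+1}^{-2\ell})$. The coefficients of that objective are $O(\mu_{r+1}^{\ell})$, so its contribution is negligible. This proves (10) by induction.

Consider the path that starts with all $j_r=1$ and always advances the largest unfinished level $q$. The front index of level $q$ changes parity. Consequently every level $r>q$ reverses direction, exchanges its front and back, and is again at station 1. The path thus runs through all vectors $(j_1,\dots,j_p)$ in lexicographic order, and has $\ell^p-1$ edges.

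For a large number $K$, put
$$C_r=K\eta^{r-1}\prod_{i\le r}\mu_i^{j_i-5/4},\qquad T_r=\frac{\mu_rC_r}{F_r}=K\mu_r\prod_{i\le r}\mu_i^{2j_i-\ell-1}.$$
Then $T_{r+1}/T_r\le\mu_{r+1}^{-3\ell}$. Start in the first corner, with both charges of level $r$ equal to $C_r$. Let $\tau^-$ denote the value of $\tau$ in the preceding corner, initially zero. We show that on arrival in each corner of the path:

(i) the back charge of each unfinished level is $\asymp C_r$;

(ii) both charges of level $r$ are $O(C_r+\tau^-F_r)$, and $\tau^-=O(T_p)$.

The constants may grow at each pivot, but the number of pivots is independent of $\mu_p$, $\eta$ and $K$.

Assume (i) and (ii). By (10), the ratios $u_j/|s_j|$ of the improving variables are $\asymp T_r$, one for each unfinished level. For large $\mu_p$ and $K$, proposition 7 therefore advances level $q$, with $\tau\asymp T_q$.

For $r<q$, the numbers $C_r$ and $F_r$ are unchanged. If such a level is unfinished, its back charge changes by $O(C_rT_q/T_r)$, which is negligible. The bounds on its charges in (ii) persist because $\tau^-=O(\tau)$.

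For $r\ge q$, we have $C_r\le T_qF_r$. So the charges that remain end at $O(T_qF_r)$, and the front charge ends at $\asymp T_qF_r$. Direct substitution shows that $T_qF_r$ is the new value of $C_r$. The old front becomes the new back, and the new front at level $q$ has charge at most $2/\zeta$.

Finally, the ratio of the new $T_p$ to the old $T_q$ is $\mu_p^2$ if $q=p$. If $q<p$, it is
$$\mu_p\mu_q\prod_{i>q}\mu_i^{1-\ell}\ge1.$$
This completes the induction.

Fix the problem, and choose $z_0$ strictly between the cost of the first vertex and the maximum cost. This is possible because that vertex has a positive reduced cost. Take $K$ to be a sufficiently small constant multiple of $2^t$. For large $t$ we then have $x^0\ge2^{-t}e$ and $c^Tx^0\le z_0$. For small $\zeta$, the cost is bounded away from $z^*$ in the first $\ell^p-1$ corners. In each of them the algorithm takes at least
$$\frac{t\ln2-O(1)}{\ln(1+\gamma)}\ge t$$
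steps. □

Suppose no even integer lies in $[\Delta^2,\Delta^2+\gamma^2]$. Then the $p$ of theorem 1 equals $\lfloor\Delta^2/2\rfloor$ and satisfies $2p<\Delta^2$. The two theorems and the example at the start of this section show that the worst-case number of iterations per bit, as $t\to\infty$, has order
$$n^{\max\{1/2,\ \lfloor\Delta^2/2\rfloor\}}.$$
(The examples of theorem 2 have $n$ a multiple of $p$.) In particular, no threshold above $\sqrt2$ retains the $\sqrt n$ rate.

Two gaps remain. For $2p-\gamma^2\le\Delta^2\le2p$, we have not located the exact point at which the exponent jumps. Also, theorem 2 concerns a fixed problem with starting points approaching the boundary, so it does not show that the term $(nL)^{k+3}$ in theorem 1 is necessary. For Todd's original parameters no such term is needed [10], and we do not know for which thresholds it can be removed.
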